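# Likelihood landscape of a binary latent tree model with rates across sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clancy, Lyu and Roch proved that the branch-length log-likelihood of the Cavender–Farris–Neyman (CFN) model with short branches is strongly concave on a box whose size does not depend on the tree. Coordinate maximization started near the truth therefore converges at a tree-independent rate. We ask whether this survives when sites evolve at different rates, and show that it does not. With gamma rates of shape $\alpha$ on a tree of total length $S$, the normalized Hessian has exactly one small eigenvalue, of size about $\alpha/(\alpha+S)$. Concavity fails within relative distance $O(S^{-1/2})$ of the maximizer, and coordinate maximization can need $\Omega(S)$ sweeps. However, a projective change of coordinates makes the log-likelihood concave on the whole box, and a suitable EM algorithm contracts at a tree-independent rate. With finitely many rate categories, the critical points are governed by an explicit function of one variable. In particular, the usual four-category model, correctly specified with shape one, has a spurious local maximum at which every branch is about $2.28$ times too long. The results hold for the population likelihood and for polylogarithmically many samples.

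## 1 Introduction

The maximum likelihood estimator (MLE) of a latent variable model is defined by a global optimization, but it is computed by a local one. Whether the two agree, and how long the computation takes, depend on the shape of the log-likelihood. For large models one wants a description of that shape whose constants do not deteriorate with the dimension.

Clancy, Lyu and Roch [1] gave such a description for branch-length estimation on a binary tree. When all flip probabilities are of order $\delta$, the diagonal entries of the population Hessian are of order $-1/\delta$, and the other entries decay exponentially with the distance between edges. The population log-likelihood is thus uniformly strongly concave on a *universal box* of side $\Theta(\delta)$. In [2] they transfer this to the empirical likelihood, given a number of samples exponential in the diameter. They deduce that coordinate maximization started near the truth converges at a rate independent of the tree.

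These results are meant to explain the success of phylogenetic software. That software is routinely run with one more latent variable: each site has its own rate, which multiplies all branch lengths [3, 4]. The rate is a single scalar, but it acts on all edges at once, whereas the argument of [1] rests on locality. *What happens to the universal box when rates vary across sites?*

### 1.1 The CFN model with rates across sites

Let $T=(V,E)$ be an unrooted tree with $n$ leaves and internal degrees three, so that $|E|=2n-3$. Let $t\in(0,\infty)^E$ be a vector of branch lengths and $\mu$ a law on $[0,\infty)$ with mean one.

To generate a site, draw a rate $\rho\sim\mu$ and then independent counts $N_e\sim\mathrm{Poisson}(\rho t_e)$. We call $N=(N_e)$ the *history*. Give one vertex a uniform spin, and let the spin change across $e$ exactly when $N_e$ is odd. We observe the *pattern* $X$, the vector of leaf spins up to a global sign. Given $\rho$, this is the model of [1] with edge parameters $\theta_e=e^{-2\rho t_e}$. Write $\mathbb P_t$ for the law of $(\rho,N,X)$.

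The two standard choices of $\mu$ are the gamma law $\Gamma_\alpha$ with shape $\alpha$ and mean one [3], and its discretization $\Gamma_\alpha^{(g)}$ [4]. The latter puts mass $1/g$ at the mean of each of $g$ equiprobable classes, usually with $g=4$.

### 1.2 The maximum likelihood landscape

The data are the patterns of $m$ independent sites generated with branch lengths $t^*$ and rate law $\nu$, which may differ from the fitted law $\mu$. Let $\widehat{\mathbb E}$ denote the average over these sites, or the expectation when $m=\infty$. We study
$$\ell(t)=\widehat{\mathbb E}\,\log \mathbb P_t(X).$$

Even with a constant rate, special data sets give several maxima [5, 6]. For Gaussian latent trees, the population likelihood has a single nontrivial stationary point [7].

Rigorous work on rate variation has concentrated on identifiability and on recovering the topology. Allman, Ané and Rhodes [8] proved identifiability under gamma rates. Mossel and Roch [9] showed that on a large tree the rate of a site can be read from its pattern, and this phenomenon underlies our results.

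Difficulties with the total tree length are known in practice. Rannala, Zhu and Yang [10] discuss inflated tree lengths and partial identifiability in Bayesian analyses. Ferretti et al. [11] found, in simulations and in HIV-1 data, that the discretized gamma model overestimates branch lengths by an amount depending on the number of sequences. We know of no earlier theorem describing the multidimensional landscape of these models on large trees.

### 1.3 Contribution

1. (*Concavity in projective coordinates*; Theorem 1.) Under gamma rates, $\ell$ is strictly concave on the universal box as a function of $t/(\alpha+\sum_e t_e)$.
2. (*One soft direction*; Theorem 2.) In the branch lengths themselves, the condition number is proportional to the total tree length, and there is no universal box of concavity.
3. (*Algorithms*; Theorem 3.) Coordinate maximization can need a number of sweeps at least proportional to the total length. An EM algorithm that integrates out the rate converges at a tree-independent rate.
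4. (*Rate categories*; Theorem 4, Corollary 5.) We locate the critical points for finitely supported $\mu$. This gives spurious maxima under a correct model, and a proof of overestimation of the kind observed in [11].

### 1.4 Organization

Section 2 states the results and the estimate behind them, Proposition 6. Section 3 contains preliminary lemmas. Section 4 derives the theorems from Proposition 6, which is proved in Section 5.

## 2 Statement of main results

### 2.1 Assumptions

Fix $\kappa\ge2$. Fix a law $\nu$ on $[0,\infty)$ with mean one and $\int e^{ar}\nu(dr)<\infty$ for some $a>0$. The universal box is
$$\mathsf B=[\delta/\kappa,\ \kappa^2\delta]^E .$$

**Assumption 1** (Parameter regime). We have $t^*\in[\delta,\kappa\delta]^E$ and $n\ge1/\delta$. Either $m=\infty$ or $m\ge\delta^{-3}\log^9 n$.

The total length of the tree is then of order $n\delta\ge1$.

**Assumption 2** (Gamma fit). We have $\mu=\Gamma_\alpha$. Either $\nu$ has bounded support, or $\log n\le c_*/\delta$, where $c_*=c_*(\kappa,\alpha,\nu)>0$ is a small constant.

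The condition on $n$ controls the rare sites with rate of order $1/\delta$, which lie outside the reconstruction regime. We do not know whether it can be dropped. It is not needed for Theorem 4. The fitted law $\mu$, including its shape parameter, is held fixed throughout.

### 2.2 Comments on notation

Constants $c,C>0$ depend only on $\kappa,\mu,\nu$ and may change from line to line. We always take $\delta$ smaller than such a constant, and write $\varepsilon=C\delta^{1/4}$. For finite $m$, each result holds with probability at least $1-3/m$, simultaneously for all parameters in $\mathsf B$.

For a nonnegative vector $v$, let $|v|=\sum_e v_e$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\mathbf A[v]=v^\top\mathbf Av$.

### 2.3 Landscape under gamma rates

Set $q_e=t_e/(\alpha+|t|)$. Since $t_e=\alpha q_e/(1-|q|)$, this change of coordinates preserves line segments and maps $\mathsf B$ onto a convex polytope.

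**Theorem 1** (Concavity in projective coordinates). *Under Assumptions 1 and 2, at every point of $\mathsf B$,*
$$(1-\varepsilon)\mathbf A\preceq-\nabla_q^2\ell\preceq(1+\varepsilon)\mathbf A,\qquad \mathbf A=\operatorname{diag}\Big(\frac{t_e^*}{q_e^2}\Big)+\frac{\alpha\,\mathbf 1\mathbf 1^\top}{(1-|q|)^2}.$$
*In particular, the sets $\{t\in\mathsf B:\ell(t)\ge y\}$ are convex. There is exactly one critical point $\hat t$ in $\mathsf B$. It maximizes $\ell$ over $\mathsf B$ and satisfies $\|\hat t-t^*\|_\infty\le\varepsilon\delta$. If $\nu=\mu$ and $m=\infty$, then $\hat t=t^*$.*

**Theorem 2** (One soft direction). *Under Assumptions 1 and 2, the following hold.*

*(i) At the maximizer,*
$$(1-\varepsilon)\mathbf J\preceq-\nabla_t^2\ell(\hat t)\preceq\mathbf J,\qquad \mathbf J=\operatorname{diag}\Big(\frac1{\hat t_e}\Big)-\frac{\mathbf 1\mathbf 1^\top}{\alpha+|\hat t|}.$$
*Hence, with $\mathbf D=\operatorname{diag}(\hat t_e^{1/2})$, the smallest eigenvalue of $-\mathbf D\nabla_t^2\ell(\hat t)\mathbf D$ equals $\alpha/(\alpha+|\hat t|)$ up to a factor in $[1-\varepsilon,1]$. All other eigenvalues lie in $[1-\varepsilon,1]$.*

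*(ii) If $C(n\delta)^{-1/2}\le u\le1/4$, there is $t\in\mathsf B$ with $\|t-\hat t\|_\infty\le u\delta$ and $\lambda_{\max}(\nabla_t^2\ell(t))\ge cu^2/\delta$.*

Passing to the coordinates $e^{-2t_e}$ of [1] changes the Hessian by a diagonal congruence and a bounded diagonal term. So for fixed $u$ and small $\delta$, the failure of concavity in (ii) persists in those coordinates.

### 2.4 Applications to coordinate maximization and EM

A *sweep* of coordinate maximization visits each edge once, in any order, and maximizes $\ell$ in that coordinate within $\mathsf B$. We compare it with iterating the map
$$\bar N(t)=\widehat{\mathbb E}\,\mathbb E_t[N\mid X],$$
which replaces each branch length by its posterior expected number of substitutions. This is EM with the history, but not the rate, as missing data. It is also the update produced by the parameter expansion of Liu, Rubin and Wu [12].

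**Theorem 3** (Computational guarantees). *Under Assumptions 1 and 2, the following hold.*

*(i) Start coordinate maximization at any multiple $t^{(0)}=s\hat t\in\mathsf B$. After $k$ sweeps,*
$$\|t^{(k)}-\hat t\|\ge\Big(1-C\sqrt{k/(n\delta)}\Big)\|t^{(0)}-\hat t\|.$$

*(ii) The map $\bar N$ sends $\mathsf B$ into itself, fixes $\hat t$, and is $\varepsilon$-Lipschitz. So from any start in $\mathsf B$, $k$ iterations reduce the distance to $\hat t$ by a factor $\varepsilon^k$.*

### 2.5 Landscape with finitely many rate categories

Let $\mu$ be supported on $0<r_1<\dots<r_g$, and set
$$\tau_j=\frac{r_{j+1}-r_j}{\log(r_{j+1}/r_j)}\quad(1\le j<g),\qquad \tau_0=-\infty,\qquad\tau_g=\infty .$$
Let $\psi(y)=r_j$ for $\tau_{j-1}\le y<\tau_j$. This is the category that maximizes $y\log r_j-r_j$. Define a nonincreasing function and a set of scales by
$$\Psi(s)=\int\psi(r/s)\,\nu(dr),\qquad \mathcal S=\{s>0:\ s\Psi(s+)\le1\le s\Psi(s-)\}.$$

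**Theorem 4** (Reduction to one dimension). *Let Assumption 1 hold and fix $\gamma>0$. The following hold once $\delta$ and $1/(n\delta)$ are small enough in terms of $\kappa,\mu,\nu,\gamma$ and, in (ii), $s_\pm$.*

*(i) For each critical point $t\in\mathsf B$ there is $s\in\mathcal S$ with $\max_e|t_e/t_e^*-s|\le\gamma$.*

*(ii) Let $1/\kappa<s_-<s_+<\kappa$ be continuity points of $\Psi$ with $s_-\Psi(s_-)<1<s_+\Psi(s_+)$. Then $\ell$ has an unconstrained local maximum $t\in\mathsf B$ with $s_--\gamma\le t_e/t_e^*\le s_++\gamma$ for all $e$.*

**Corollary 5** (Spurious maxima and bias). *In the setting of Theorem 4, the following hold.*

*(i) If $\nu=\mu=\Gamma_1^{(4)}$ and $\kappa\ge3$, there is a local maximum with $2.28<t_e/t_e^*<2.29$ for all $e$.*

*(ii) Let $\nu=\mu$ have two atoms, and let $\kappa>\max(1/r_1,r_2)$. If $r_1r_2<\tau_1$, there is a local maximum with all ratios $t_e/t_e^*$ within $\gamma$ of $1/r_1$. If $r_1r_2>\tau_1$, the same holds with $1/r_2$.*

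*(iii) If $\nu=\Gamma_1$ and $\mu=\Gamma_1^{(4)}$, then $\mathsf B$ contains a local maximum. Every critical point in $\mathsf B$ satisfies $1.42<t_e/t_e^*<1.43$ for all $e$.*

For $m=\infty$ and small $\gamma$, the maxima in (i) and (ii) change the probability that two given leaves differ. Their likelihood is therefore strictly below that of $t^*$. In contrast with (iii), Theorem 1 shows that the continuous gamma fit has relative error at most $\varepsilon$ even when $\nu\ne\mu$.

### 2.6 Sketch of analysis

By Theorem 2, the Hessian has no uniform diagonal dominance. We instead compare $\ell$ with the explicit log-likelihood that we would have if the histories were observed.

Let $N^*$ be the true history of a site. Under $\mathbb E_t[\,\cdot\mid N^*]$, the pair $(\rho,N)$ is drawn from $\mathbb P_t$ conditioned on the pattern of $N^*$. Set
$$\mathbf V(t)=\widehat{\mathbb E}\operatorname{Cov}_t(N\mid X).$$

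**Proposition 6** (The pattern nearly determines the history). *Let Assumption 1 hold, and suppose that either $\mu$ is as in Section 2.5 or Assumption 2 holds. With probability at least $1-2/m$, for all $t\in\mathsf B$ and $e\in E$,*
$$\widehat{\mathbb E}\,\mathbb E_t\big[|N_e-N_e^*|\,\big|\,N^*\big]\le C\delta^{5/4},\qquad|\bar N_e(t)-t_e^*|\le C\delta^{5/4}.\tag{1}$$
*Under Assumption 2, on the same event,*
$$0\preceq\mathbf V(t)\preceq C\delta^{5/4}\,\mathbf I.\tag{2}$$

Two histories with the same pattern differ on disjoint *blocks* of edges. A Peierls argument shows that these blocks are rare and small. To bound the covariance, we exchange blocks between two posterior samples, as in disagreement percolation [14]. With a constant rate the exchanges would be independent. The unknown rate couples them through a mean-field interaction, and we show that this interaction is subcritical.

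## 3 Preliminary lemmas

For $\mu=\Gamma_\alpha$, integrating out the rate gives
$$\mathbb P_t(N)=\frac{\Gamma(\alpha+|N|)}{\Gamma(\alpha)}(1-|q|)^\alpha\prod_e\frac{q_e^{N_e}}{N_e!},\qquad \mathbb E_t[\rho\mid N]=\frac{\alpha+|N|}{\alpha+|t|}.\tag{3}$$

**Lemma 7** (Derivatives). *Let $\mu=\Gamma_\alpha$ and $v\in\mathbb R^E$. Put $\bar v=\mathbf 1^\top v/(\alpha+|t|)$ and $a_e=v_e/t_e-\bar v$. Then $\partial\ell/\partial q_e=(\bar N_e-t_e)/q_e$, the derivative of $t\mapsto\bar N(t)$ in direction $v$ is $\mathbf Va$, and*
$$-\nabla_q^2\ell[v]=\sum_e\bar N_e\frac{v_e^2}{q_e^2}+\frac{\alpha(\mathbf 1^\top v)^2}{(1-|q|)^2}-\mathbf V[(v_e/q_e)_e],\tag{4}$$
$$-\nabla_t^2\ell[v]=\sum_e\bar N_e\frac{v_e^2}{t_e^2}-(\alpha+|\bar N|)\,\bar v^2-\mathbf V[a].\tag{5}$$
*For finitely supported $\mu$, we have $\partial\ell/\partial t_e=\bar N_e/t_e-\bar\rho$, where $\bar\rho=\widehat{\mathbb E}\,\mathbb E_t[\rho\mid X]$.*

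*Proof.* Differentiate the sum over histories term by term. The gradient of $\log\mathbb P_t(X)$ is the posterior mean of the complete-data score. Its Hessian is the posterior mean of the complete-data Hessian plus the posterior covariance of the score [13].

Applying this to (3) gives the gradient, (4) and (5). In the coordinates $t$, the score in direction $v$ is $a^\top N-\alpha\bar v$. The derivative of a posterior mean is its posterior covariance with the score, which gives $\mathbf Va$. For the last claim, take $(\rho,N)$ as the complete data. ∎

Call two histories *compatible* if they have the same pattern. For a vertex set $U$, let $\partial U$ be the set of edges with exactly one end in $U$. Comparing spin configurations that agree on the leaves shows that $N,N'$ are compatible exactly when
$$\{e:N_e+N_e'\text{ is odd}\}=\partial U$$
for some set $U$ of internal vertices. This set is unique.

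A *block* is either a single edge, or $\partial U$ for a nonempty connected set $U$ of internal vertices. In the second case $|\partial U|=|U|+2$. By the Catalan bound on rooted subtrees,
$$\text{each edge lies in at most }4^k\text{ blocks of size }k.\tag{6}$$

For compatible $N,N'$, the set $\{e:N_e\ne N'_e\}$ splits into disjoint blocks $\beta_1,\beta_2,\dots$. These are the boundaries of the components of $U$, and the single edges where $N_e-N_e'$ is even and nonzero. We call them the *blocks of the pair*.

Write $N(\beta)=\sum_{e\in\beta}N_e$. Call a block $\beta$ *heavy* for $N$ if $N(\beta)\ge\max(2,|\beta|/2)$. Define two statistics:

- $h_e(N)$ is the largest value of $N(\beta)$ over heavy blocks containing $e$, or zero if there is none.
- $Q(N)$ is the largest value of $\sum_\beta N(\beta)^2$ over families of disjoint heavy blocks.

**Lemma 8** (Blocks of a pair). *Let $N,N'$ be compatible, with blocks $\beta_i$. Then $\max(N(\beta_i),N'(\beta_i))\le\max(h_e(N),h_e(N'))$ for every $e\in\beta_i$. Moreover,*
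$$|N|-|N'|\le Q(N)/2,\qquad\sum_i\big(N(\beta_i)-N'(\beta_i)\big)^2\le Q(N)+Q(N').$$

*Proof.* If $\beta_i$ is a boundary, then $N(\beta_i)+N'(\beta_i)\ge|\beta_i|\ge3$. If it is a single edge, one of its two counts is at least two. In both cases $\beta_i$ is heavy for the history with more mass on it. The three claims follow, using $x\le x^2/2$ for $x\ge2$. ∎

## 4 Proofs of the main theorems

We work on the event of Proposition 6. On $\mathsf B$, each $t_e$ and $\bar N_e$ is of order $\delta$, and $|t|$ and $|\bar N|$ are of order $n\delta\ge1$.

### 4.1 Gamma rates

**Proof of Theorem 1 and Theorem 3(ii).** The Hessian bound follows by inserting (1) and (2) into (4). Superlevel sets are therefore convex in $q$, and hence in $t$.

By (1), $\bar N$ maps $\mathsf B$ into its interior. The vector $a$ of Lemma 7 satisfies
$$\|a\|\le\kappa\|v\|/\delta+|E|\,\|v\|/|t|\le2\kappa\|v\|/\delta.\tag{7}$$
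So $\|\mathbf Va\|\le\varepsilon\|v\|$, and $\bar N$ is a contraction with a unique fixed point $\hat t$.

By Lemma 7, the fixed points of $\bar N$ are the critical points of $\ell$. Concavity in $q$ makes $\hat t$ the maximizer, and (1) bounds $\hat t-t^*$. If $\nu=\mu$ and $m=\infty$, then $\bar N(t^*)=t^*$ by the tower property. ∎

**Proof of Theorem 2.** (i) At $\hat t$ we have $\bar N=\hat t$, so (5) reads $-\nabla_t^2\ell[v]=\mathbf J[v]-\mathbf V[a]$. Expanding the square gives $\sum_e\hat t_ea_e^2=\mathbf J[v]-\alpha\bar v^2$. Thus (2) yields $0\le\mathbf V[a]\le\varepsilon\mathbf J[v]$.

The matrix $\mathbf D\mathbf J\mathbf D$ has one eigenvalue $\alpha/(\alpha+|\hat t|)$, and its other eigenvalues equal one. The claim about eigenvalues follows from the min-max principle.

(ii) Let $z$ vanish on one edge and equal $\pm u\delta$ on the others, with $\mathbf 1^\top z=0$. Then $t=\hat t+z\in\mathsf B$. With $\bar N=\bar N(t)$, put
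$$y=t-\bar N,\qquad\sigma=\mathbf 1^\top y,\qquad\chi=\sum_e y_e^2/\bar N_e,\qquad M=\alpha+|\bar N|.$$
Theorem 3(ii) gives $\|y-z\|\le\varepsilon\|z\|$. Consequently $\chi\ge cu^2n\delta$ and $\sigma^2/M\le C\varepsilon^2u^2n\delta$.

Take $v_e=t_e^2/\bar N_e$, and let $w=\mathbf 1^\top v=M-\alpha+2\sigma+\chi$. Since $\alpha+|t|=M+\sigma$ and $\mathbf V\succeq0$, formula (5) gives
$$\nabla_t^2\ell[v]\ge-w+\frac{Mw^2}{(M+\sigma)^2}=\frac{Mw}{(M+\sigma)^2}\Big(\chi-\alpha-\frac{\sigma^2}{M}\Big)\ge cu^2n\delta.$$
The last step uses the lower bound on $u$, and the fact that $M$, $w$ and $M+\sigma$ are all of order $n\delta$. Dividing by $\|v\|^2\le Cn\delta^2$ completes the proof. ∎

**Proof of Theorem 3(i).** Let $f(x)=\ell(x\hat t)$ for $x$ between $1$ and $s$. Then $f'(1)=0$, and (5) gives
$$f''(x)\ge-\frac{|\bar N|}{x^2}\Big(1-\frac{x^2|\hat t|^2}{(\alpha+x|\hat t|)^2}\Big)\ge-\frac{2\alpha|\bar N|}{x^2(\alpha+x|\hat t|)}\ge-C.$$
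So the whole run can increase $\ell$ by at most $\ell(\hat t)-\ell(s\hat t)\le C(s-1)^2$.

On the other hand, (2), (5) and (7) give, throughout $\mathsf B$,
$$-\partial^2\ell/\partial t_e^2\ge c/\delta-C-\varepsilon/\delta\ge c/\delta.$$
An update that moves a coordinate by $\Delta$ therefore gains at least $c\Delta^2/\delta$. Summing over all updates,
$$\sum_j\|t^{(j+1)}-t^{(j)}\|^2\le C\delta(s-1)^2.$$
By Cauchy–Schwarz, $\|t^{(k)}-t^{(0)}\|\le C|s-1|\sqrt{k\delta}$. Since $\|t^{(0)}-\hat t\|\ge c|s-1|\delta\sqrt n$, the claim follows. ∎

### 4.2 Finitely many categories

**Proof of Theorem 4.** For finite $m$, we also require the empirical distribution function of $|N^*|$ to be within $\sqrt{\log(2m)/(2m)}$ of the true one. By the Dvoretzky–Kiefer–Wolfowitz inequality [15], this fails with probability at most $1/m$.

Consider any sequence of instances on these events, with $\delta\to0$ and $n\delta\to\infty$. Take points $t\in\mathsf B$ with $|t|/|t^*|\to s$. We claim that
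$$\Psi(s+)\le\liminf\bar\rho\le\limsup\bar\rho\le\Psi(s-).\tag{8}$$

If $R\sim\nu$ is the true rate, then $\mathbb E(|N^*|/|t^*|-R)^2=1/|t^*|\to0$. By (1), the average of $\big||N|-|N^*|\big|/|t^*|$ is at most $\varepsilon$. Hence the law of $y=|N|/|t|$, averaged over the sites and the posterior, converges weakly to the law of $R/s$.

Given $N$, the category $r_j$ has probability proportional to $\mu(\{r_j\})\exp(|t|(y\log r_j-r_j))$. Since $|t|\to\infty$, for each $\gamma'>0$ we eventually have, for all $N$,
$$\psi(y-\gamma')-\gamma'\le\mathbb E_t[\rho\mid N]\le\psi(y+\gamma')+\gamma'.$$
Averaging, passing to the limit and letting $\gamma'\to0$ proves (8).

(i) At a critical point, $t_e=\bar N_e/\bar\rho$. So $t_e/t_e^*=(1+O(\varepsilon))/\bar\rho$, uniformly in $e$. Suppose that (i) fails along a sequence, and pass to a subsequence with $|t|/|t^*|\to s$. Then all ratios tend to $s$ uniformly, and $\bar\rho\to1/s$. By (8), $s\in\mathcal S$, a contradiction.

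(ii) Write $x_e=t_e/t_e^*$ and $s=|t|/|t^*|$. Let $t$ maximize $\ell$ on the compact set
$$\{t:\ 1/\kappa\le x_e\le\kappa\text{ for all }e,\ \ s_-\le s\le s_+\}\subset\mathsf B.$$
If $x_e<x_f$, it is feasible to move a little length from $f$ to $e$. Optimality then forces $\bar N_e/t_e\le\bar N_f/t_f$, so $x_f\le(1+O(\varepsilon))x_e$. Thus $x_e=s(1+O(\varepsilon))$ for all $e$, and no constraint on an individual $x_e$ is active.

If $s=s_+$ along a sequence, then (8) gives $\partial\ell/\partial t_e\to1/s_+-\Psi(s_+)<0$. Shortening an edge would then be feasible and would increase $\ell$. The case $s=s_-$ is excluded in the same way. So $t$ is an interior point, and it has the stated properties. ∎

**Proof of Corollary 5.** If $\Psi=1/s_0$ in a neighborhood of $s_0\in(1/\kappa,\kappa)$, then Theorem 4(ii) applies with $s_\pm$ arbitrarily close to $s_0$.

The atoms of $\Gamma_1^{(4)}$ are
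$$1-3\log\tfrac43,\qquad1+3\log\tfrac43-\log4,\qquad1,\qquad1+\log4.$$
Numerically, $r\approx(0.13695,0.47675,1,2.38629)$ and $\tau\approx(0.27242,0.70637,1.59391)$.

(i) Let $s_0=4/(2r_1+r_2+r_3)\approx2.2849$. The numbers $r_j/s_0$ are approximately $0.060,\ 0.209,\ 0.438,\ 1.044$. They lie strictly inside the categories $1,1,2,3$. So $\Psi=1/s_0$ near $s_0$.

(ii) If $r_1r_2<\tau_1$, then $\Psi=r_1$ near $1/r_1$. If $r_1r_2>\tau_1$, then $\Psi=r_2$ near $1/r_2$.

(iii) Here $f(s)=s\Psi(s)=r_1s+\sum_{j=1}^3(r_{j+1}-r_j)se^{-s\tau_j}$. Therefore
$$f'(s)=r_1+\sum_{j=1}^3(r_{j+1}-r_j)\,\phi(s\tau_j),\qquad\phi(x)=(1-x)e^{-x}.$$
The function $\phi$ decreases on $[0,2]$ and increases afterwards. Split $[0,\infty)$ at $1.8,\ 2.1,\ 2.5,\ 3.2$ and $4$. On each piece, replacing the three summands by their minima gives $f'>0.005$.

Also $f(1.42)\approx0.9994$ and $f(1.43)\approx1.0004$. So $\mathcal S$ is a single point of $(1.42,1.43)$, and both parts of Theorem 4 apply. ∎

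## 5 Proofs of key technical lemmas

### 5.1 Sparse histories

Say that a random history $N$ is *$\eta$-sparse on an event $A$* if
$$\mathbb P(A,\ N\ge j)\le\eta^{|j|}\qquad\text{for all }j\in\mathbb N^E,$$
where $N\ge j$ is meant coordinatewise.

**Lemma 9** (Heavy blocks are rare). *There is an absolute constant $C_0$ with the following property. If $N$ is $\eta$-sparse on $A$ and $C_0\eta\le1$, then for all integers $u\ge2$ and all $x>0$,*
$$\mathbb P(A,\ h_e(N)\ge u)\le(C_0\eta)^u,$$
$$\mathbb P(A,\ Q(N)>x)\le|E|(C_0\eta)^u+\exp\Big(\frac{C_0|E|\eta^2-x}{u}\Big).$$

*Proof.* A *marked block* is a pair $(\beta,j)$ with $j\in\mathbb N^\beta$ and $|j|\ge\max(2,|\beta|/2)$. By (6), the number of marked blocks with $e\in\beta$ and $|j|=v$ is at most $\sum_{k\le2v}4^k2^{v+k}\le256^v$. A union bound over $v\ge u$ gives the first claim.

For the second claim, discard the event that $h_e(N)\ge u$ for some $e$. Give each marked block with $|j|<u$ the weight
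$$w=e^{|j|^2/u}-1\le|j|^2e^{|j|}/u.$$
Then $e^{Q(N)/u}$ is the product of $1+w$ over a family attaining $Q(N)$. Expanding the product bounds it by the sum of $\prod w$ over all families of disjoint marked blocks whose marks satisfy $N\ge j$.

By sparsity, the expectation of this sum on $A$ is at most
$$\prod_{(\beta,j)}(1+w\eta^{|j|})\le\exp\Big(\frac{|E|}u\sum_{v\ge2}v^2(256e\eta)^v\Big)\le\exp(C_0|E|\eta^2/u).$$
Markov's inequality finishes the proof. ∎

The next lemma allows the fitted parameters to depend arbitrarily on the true history. This will give uniformity over the box without a net.

**Lemma 10** (Posterior samples are sparse). *Let $N^*$ be a random history and $\lambda\in(0,\infty)^E$ a random vector, and let $A$ be an event determined by $(N^*,\lambda)$. Suppose that $N^*$ is $\eta$-sparse on $A$. Suppose also that $\lambda_e\le\eta$ and $\lambda_e\le\kappa^3\lambda_f$ on $A$, for all $e,f$. Given $(N^*,\lambda)$, let $N$ have the product Poisson law with means $\lambda$, conditioned to be compatible with $N^*$. Then $N$ is $C\eta$-sparse on $A$.*

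*Proof.* We may assume $16\kappa^3\sqrt\eta\le1/2$, since otherwise the claim is trivial. Let $F$ and $F^*$ be the sets of edges with odd counts in $N$ and $N^*$. Given $(N^*,\lambda)$, the set $F=F^*\triangle\partial U$ has probability proportional to $\prod_{e\in F}\tanh\lambda_e$. On $A$, these factors are at most $\eta$ and their ratios are at most $\kappa^3$.

Fix a nonempty $J\subset E$. Let $W$ be the union of those boundaries of components of $U$ that meet $J$. By (6), the possible values $W_0$ of $W$ satisfy
$$\sum_{W_0}8^{-|W_0|}\le\prod_{e\in J}\Big(1+\sum_{\beta\ni e}8^{-|\beta|}\Big)\le2^{|J|}.$$
So at most $2^{|J|}8^k$ of them have size $k$.

Fix $W_0$ of size $k$ and $I\subset W_0$ of size $i$. The map $F\mapsto F\triangle W_0$ is injective and preserves the pattern. When $W=W_0$ and $F^*\cap W_0=I$, it removes the edges of $W_0\setminus I$ and inserts those of $I$. Hence, on $A\cap\{F^*\cap W_0=I\}$,
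$$\mathbb P(W=W_0\mid N^*,\lambda)\le\kappa^{3k}\eta^{(k-2i)_+},$$
where the bound is trivial if $k<2i$.

If in addition $J\subset F$, then $I\cap J=\emptyset$ and $F^*\supset I\cup(J\setminus W_0)$. By sparsity of $N^*$, the pair $(W_0,I)$ contributes at most $\kappa^{3k}\eta^{|J\setminus W_0|+\max(i,k-i)}$ to $\mathbb P(A,\ J\subset F)$. Since $k-i\ge|J\cap W_0|$, the exponent is at least $\max(|J|,k/2)$. Summing over $I$ and $W_0$,
$$\mathbb P(A,\ J\subset F)\le2^{|J|}\sum_{k\ge0}(16\kappa^3)^k\eta^{\max(|J|,k/2)}\le(C\eta)^{|J|}.$$

Given $(N^*,\lambda,F)$, the counts are independent Poisson variables conditioned on their parities. For $v\ge1$, the conditional probability that $N_e\ge v$ is at most $\lambda_e^{v-1}$ if $e\in F$, and at most $\lambda_e^v$ otherwise. Therefore
$$\mathbb P(A,\ N\ge j)\le\eta^{|j|}\sum_{J\subset\operatorname{supp}j}\eta^{-|J|}\,\mathbb P(A,\ J\subset F)\le\big((1+C)\eta\big)^{|j|}.\qquad∎$$

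### 5.2 Exchanging blocks between two posterior samples

**Lemma 11** (The interaction is subcritical). *Let $\mu=\Gamma_\alpha$, and fix $t$, a pattern and $a\in\mathbb R^E$. Let $N,N'$ be independent posterior samples, with blocks $\beta_i$. Put*
$$d_i=N(\beta_i)-N'(\beta_i),\qquad b_i=\sum_{e\in\beta_i}a_e(N_e-N'_e),\qquad\mathcal G=\Big\{2\sum_id_i^2\le|N|+|N'|\Big\}.$$
*Then $\mathbb E[(\sum_ib_i)^2\mathbf 1_{\mathcal G}]\le2\,\mathbb E\sum_ib_i^2$.*

*Proof.* Exchanging $N$ and $N'$ on one block preserves both patterns and the list of blocks. It also preserves $M=|N|+|N'|$, the event $\mathcal G$ and $\sum_ib_i^2$. Condition on an orbit of these exchanges that lies in $\mathcal G$, and compute $d_i,b_i$ at a reference pair in it. The orbit is indexed by signs $\omega_i$, and we must bound $\mathbb E(\sum_i\omega_ib_i)^2$.

Let $D=\sum_i\omega_id_i$. By (3) and the beta integral, the probability of $\omega$ is proportional to
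$$\Gamma\Big(\alpha+\frac{M+D}2\Big)\Gamma\Big(\alpha+\frac{M-D}2\Big)\ \propto\ \int_{\mathbb R}\frac{e^{zD}}{(\cosh z)^{2\alpha+M}}\,dz.$$
So we may introduce a variable $z$ with density proportional to $(\cosh z)^{-2\alpha-M}\prod_i\cosh(d_iz)$. Given $z$, the signs are independent with means $\tanh(d_iz)$.

This density decays exponentially, because $\sum_i|d_i|\le M$. Integration by parts gives
$$\mathbb E\Big[\tanh z\,\Big((2\alpha+M)\tanh z-\sum_id_i\tanh(d_iz)\Big)\Big]=\mathbb E[\cosh^{-2}z]\le1.$$
For integers $d$ we have $|\tanh(dz)|\le|d|\,|\tanh z|$. It follows that $(M-\sum_id_i^2)\,\mathbb E\tanh^2z\le1$. On $\mathcal G$ this implies $\sum_id_i^2\,\mathbb E\tanh^2z\le1$. By Cauchy–Schwarz,
$$\mathbb E\Big(\sum_i\omega_ib_i\Big)^2\le\sum_ib_i^2+\mathbb E\Big(\sum_ib_i\tanh(d_iz)\Big)^2\le2\sum_ib_i^2.\qquad∎$$

### 5.3 The estimate for one site

Below, $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

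**Lemma 12.** *Under the hypotheses of Proposition 6, there are nonnegative functions $\xi_e,\zeta$ of $N^*$ with*
$$\mathbb E\xi_e\le C\delta^{5/4},\qquad\|\xi_e\|_p\le Cp^4\quad(p\ge1),\qquad\mathbb E\zeta^2\le\delta^3,\tag{9}$$
*such that $\mathbb E_t[|N_e-N_e^*|\mid N^*]\le\xi_e+\zeta$ for all $t\in\mathsf B$. Under Assumption 2, we also have $\operatorname{Cov}_t(N\mid X)\preceq\operatorname{diag}(\xi_e+\zeta)$ for all $t\in\mathsf B$.*

*Proof.* Given $N^*$, let $(\rho,N)$ and $(\rho',N')$ be independent posterior samples. We will define functions $Y_e$ and $Z$ of the three histories and set
$$\xi_e=\sup_{t\in\mathsf B}\mathbb E_t[Y_e\mid N^*],\qquad\zeta=\sup_{t\in\mathsf B}\mathbb E_t[Z\mid N^*].$$
Since $N^*$ takes countably many values, we may choose a near-maximizing $t$ for each of them. By Jensen's inequality, it is then enough to prove the bounds (9) for $Y_e$ and $Z$ when $t=t(N^*)\in\mathsf B$ is an arbitrary function. We work with such a function below.

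Given its total, $N^*$ is multinomial with cell probabilities at most $\kappa/n$. Its factorial moments show that it is $(\kappa k/n)$-sparse on $\{|N^*|\le k\}$. Put $k_1=\lceil n\delta^{3/4}\rceil\ge\delta^{-1/4}$. Since $\mathbb E|N^*|^6\le C(n\delta)^6$,
$$\mathbb P(|N^*|>k_1/2)\le C\delta^{3/2}.\tag{10}$$

For $Y_e$ it suffices to show
$$\mathbb P(Y_e>0)\le C\delta^{3/2},\qquad\|Y_e\|_p\le Cp^4,\tag{11}$$
because then $\mathbb EY_e\le\|Y_e\|_6\,\mathbb P(Y_e>0)^{5/6}\le C\delta^{5/4}$.

**Finitely supported $\mu$.** Take $Y_e=|N_e-N_e^*|$ and $Z=0$. By Lemma 10 with $\lambda=\rho t$, both $N^*$ and $N$ are $C\delta^{3/4}$-sparse on $\{|N^*|\le k_1\}$. Lemmas 8 and 9, together with (10), give the first bound in (11).

The second bound holds because both counts have uniformly exponential tails. For $N_e^*$ this follows from the assumption on $\nu$. For $N_e$ it follows by conditioning on the rate and the parity, since $\rho t_e\le C\delta$.

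**Gamma $\mu$.** Let $K$, $H_e$ and $\bar Q$ be the maxima of $|\cdot|$, $h_e$ and $Q$ over $N^*,N,N'$. Let $\mathcal E=\{\bar Q>K/4\}$ and $k_0=\lfloor c_0n\rfloor$, with $c_0$ chosen below. Define
$$Y_e=4(1+K\mathbf 1_{\mathcal E})H_e^2\,\mathbf 1_{\{K\le k_0\}},\qquad Z=6K^2\,\mathbf 1_{\{K>k_0\}}.$$

*Step 1: the conditional bounds.* Lemma 8 gives $|N_e-N_e^*|\le Y_e+Z$. It also shows that, outside $\mathcal E$, all three totals are at least $7K/8$ and $\sum_id_i^2\le K/2$. So $\mathcal G$ holds outside $\mathcal E$, and Lemma 11 gives
$$2\operatorname{Var}_t(a^\top N\mid X)\le\mathbb E_t\Big[2\sum_ib_i^2+\Big(\sum_ib_i\Big)^2\mathbf 1_{\mathcal E}\ \Big|\ N^*\Big].$$
The integrand is always at most $12K^2\|a\|^2$.

By Lemma 8, we also have $\sum_ib_i^2\le4\sum_ea_e^2H_e^2$. There are at most $K$ blocks, since each carries combined mass at least two. Thus $(\sum_ib_i)^2\le K\sum_ib_i^2$. Using these bounds when $K\le k_0$ and the previous one otherwise, the integrand is at most $2\sum_ea_e^2(Y_e+Z)$. This is the required covariance bound.

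*Step 2: sparsity at every scale.* Fix an integer $k\ge1$, and let
$$A=\Big\{|N^*|\le k,\ \ \rho\le\frac{2(\alpha+k)}{\alpha+|t|}\Big\}.$$
On $A$ we have $\rho t_e\le Ck/n$. So $N$ is $(Ck/n)$-sparse on $A$, by Lemma 10.

By (3) and Markov's inequality, $\mathbb P(A\mid N^*,N)\ge1/2$ whenever $|N^*|,|N|\le k$. Hence $\mathbb P(K\le k,\ N\ge j)\le2\,\mathbb P(A,\ N\ge j)$. The same argument applies to $N'$. We conclude that, for a constant $C_1$,
$$N^*,\ N,\ N'\text{ are each }\eta_k\text{-sparse on }\{K\le k\},\qquad\eta_k=C_1k/n.$$

*Step 3: proof of (11).* Choose $c_0$ so that $C_0\eta_k\le1/e$ and $C_0|E|\eta_k^2\le k/8$ for all $k\le k_0$. Apply Lemma 9 with $x=k/4$ and $u=\lceil\sqrt k\rceil+1$. For $1\le k\le k_0$ this gives
$$\mathbb P(\mathcal E,\ K=k)\le Cke^{-\sqrt k}+3e^{-k/(8u)}\le Ce^{-c\sqrt k}.\tag{12}$$
Lemma 9 also gives $\mathbb P(K\le k_0,\ H_e\ge v)\le3e^{-v}$ for integers $v\ge2$. These two tail bounds and Hölder's inequality yield $\|Y_e\|_p\le Cp^4$.

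Next, $\mathbb P(K\le k_1,\ H_e>0)\le3(C_0\eta_{k_1})^2\le C\delta^{3/2}$. If $k_1<K\le k_0$, then either $\mathcal E$ holds or $|N^*|>k_1/2$. By (10) and (12), this has probability at most $C\delta^{3/2}$. This proves (11).

*Step 4: the event $K>k_0$.* We first bound the probability of the observed pattern from below. Let $F^*$ be the set of odd edges of $N^*$, and let $u\in[\delta,1]$. Restrict to rates in $[u/\delta,2u/\delta]$, which have $\mu$-mass at least $ce^{-Cu/\delta}$, and to the history $\mathbf 1_{F^*}$. Since $n\ge1/\delta$, we obtain
$$\mathbb P_t(X)\ge e^{-Cun}(u/\kappa)^{|F^*|}.\tag{13}$$

With $u=1$, this gives $\mathbb P_t(X)\ge e^{-Cn}$. The moment generating function of $|N|$ gives $\mathbb P_t(|N|>y)\le Ce^{-cy/n}$. Dividing the two bounds shows that every posterior eighth moment of $|N|$ is at most $Cn^{16}$. Hence $\mathbb EK^8\le Cn^{16}$.

Next, for every pattern $x$,
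$$\mathbb P_t(X=x,\ |N|>k_0)\le3e^{-c_2n}.\tag{14}$$
To see this, condition on $\rho$. If $\rho|t|\le k_0/8$, the Poisson tail is at most $e^{-k_0}$. Otherwise $\rho t_e\ge c$ on every edge, so each parity has probability at most $1-c$. Given the internal counts, the pattern allows only two parity vectors on the $n$ pendant edges. This proves (14).

Choose $c_1\le c_0/2$ so small that (13), with $u=c_1$, gives $\mathbb P_t(X)\ge e^{-c_2n/2}$ whenever $|N^*|\le c_1n$. Then (14) and a Poisson tail bound give
$$\mathbb P(K>k_0)\le\mathbb P(|N^*|>c_1n)+6e^{-c_2n/2}\le\nu\big((c/\delta,\infty)\big)+Ce^{-cn}.$$
By Cauchy–Schwarz,
$$\mathbb EZ^2\le Cn^8\Big(\nu\big((c/\delta,\infty)\big)+e^{-cn}\Big)^{1/2}.$$
The term involving $\nu$ vanishes if $\nu$ has bounded support, and is at most $Ce^{-c/\delta}$ in general. So $\mathbb EZ^2\le\delta^3$ under Assumptions 1 and 2, provided $c_*$ is small enough. ∎

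### 5.4 Proof of Proposition 6

By Lemma 12, it suffices to show that $\widehat{\mathbb E}\xi_e$, $\widehat{\mathbb E}\zeta$ and $|\widehat{\mathbb E}N_e^*-t_e^*|$ are at most $C\delta^{5/4}$ for all $e$. For $m=\infty$ this follows from (9), since $\nu$ has mean one.

For finite $m$ we use the Marcinkiewicz–Zygmund inequality [16]. It states that, for an average of $m$ independent copies of a variable $\xi$ and for $p\ge2$,
$$\|\widehat{\mathbb E}\xi-\mathbb E\xi\|_p\le C\sqrt{p/m}\,\|\xi\|_p,$$
with an absolute constant $C$.

Apply it with $p=\log(4nm)$ to the at most $4n$ variables $\xi_e$ and $N_e^*$, each of which has $L^p$ norm at most $Cp^4$. By Markov's inequality and a union bound, all their averages are within $Cp^{9/2}/\sqrt m$ of their means, except with probability $1/m$. Assumption 1 makes this deviation at most $C\delta^{5/4}$.

Finally, (9) and Chebyshev's inequality give $\widehat{\mathbb E}\zeta\le2\delta^{3/2}$, except with probability $1/m$. ∎
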